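\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rms}{\rho_{\mathrm{ms}}}
\newcommand{\rpr}{\rho_{\mathrm{pr}}}

\title{Minimal Rates of Self-triggered Sampling\\ for Linear Systems with Control-linear Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how rarely a linear It\^o system with control-linear noise of intensity $\sigma^2$ can be measured when the controller picks each sampling time from the earlier samples. The controller may be nonlinear and randomized. Samples are exact readings of the full state, and only their long-run average rate is counted. We prove that every system that is mean-square stabilizable from continuous measurements is also mean-square stabilizable from $C/\sigma^2$ samples per unit time, where $C$ is an absolute constant. For such a system, the minimal rate equals the minimal rate for boundedness in probability. In particular, it stays bounded near the critical noise level, where the rate needed by periodic sampling can diverge. For stabilizable single-input systems whose unstable eigenvalues are real, we determine the minimal rate up to absolute constants. Near the critical noise level it is comparable to the sum of those eigenvalues. For fully actuated unstable systems, we determine it exactly.
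\end{abstract}

\section{Introduction}

This paper concerns the It\^o system
\begin{equation}\label{eq:sys}
dx_t = Ax_t\,dt + Bu(t)\,(dt+\sigma\,dw_t),
\end{equation}
with state $x_t\in\R^n$, input $u(t)\in\R^m$, noise level $\sigma>0$, and a scalar Wiener process $w_t$. The controller reads the state exactly, but only at times $0=t_0<t_1<\cdots$. Every control action injects noise, and its effect stays unknown until the next reading.

With continuous measurements, mean-square stabilizability of~\eqref{eq:sys} was characterized by Willems and Willems~\cite{WW}. Sampled versions of the model arise in spacecraft guidance~\cite{JCS}. Cheng and Chen~\cite{CC} treated periodic sampling, $t_k=k\tau$, and showed that stabilizability is equivalent to the existence of a fixed point of a Riccati-type map. They offer this criterion as a step toward the fundamental limit on the sampling rate, and they note that sensing in applications may be sporadic.

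A limit for periodic sampling need not be a limit of the plant. A controller that has just seen the state can decide when to look again. This is known as self-triggered sampling~\cite{AT}, and it needs no monitoring between samples. We therefore ask:
\begin{description}
\item[Question:] {\it Given $(A,B,\sigma)$, what is the least average sampling rate at which~\eqref{eq:sys} can be stabilized, over all self-triggered sampling rules and all control laws?}
\end{description}
We show that the second moment decides only whether this rate is finite. When it is finite, it equals the rate needed for boundedness in probability, and it obeys a bound that does not depend on the plant (Theorem~\ref{thm:general}). We then find the rate up to absolute constants for single-input systems with real unstable eigenvalues (Theorem~\ref{thm:single}), and exactly for fully actuated unstable systems (Theorem~\ref{thm:full}). These two classes contain all the examples computed in~\cite{CC}.

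The closest earlier results on stability in probability are scalar and use a fixed clock. Ranade and Sahai~\cite{RS} found the growth rate that a discrete-time scalar plant with a random input gain can tolerate. Mao~\cite{Mao} showed that sampled Brownian feedback can stabilize almost surely, and Wen, Mao, Liu and Zhou~\cite{WMLZ} computed the exact admissible periods for a scalar plant with a fixed gain. Arya, Chiu and Ranade~\cite{ACR} studied second moments of a vector plant with random actuation directions.

The lower bound in Theorem~\ref{thm:single} is the hardest part of the paper. It resembles the data-rate theorem~\cite{NE}, but the counting argument behind that theorem does not apply here. Each sample consists of $n$ exact real numbers, and the controller can tune both the next sampling time and the input waveform to it with unlimited precision. We show that a short description of these choices suffices to bound the probability of success. The proof uses a dimension-free extrapolation inequality for real exponential sums.

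\section{Main Results}\label{sec:main}

A {\it policy} chooses the time $t_{k+1}\in(t_k,\infty)$ and the input $u|_{[t_k,t_{k+1})}\in\mathrm{L}^2$ as Borel functions of $x_{t_0},\ldots,x_{t_k}$ and of a random seed independent of $w$. We require $t_k\to\infty$ almost surely, and impose no minimal gap between samples. Let $N(T):=\#\{k\ge1 : t_k\le T\}$. The {\it rate} of the policy is
$$
\sup_{x_0\in\R^n}\ \limsup_{T\to\infty}\ \bE[N(T)]/T .
$$

\begin{definition}
A policy is {\bf mean-square stabilizing} if, for every $x_0$, we have $\bE\int_0^T\|u\|^2dt<\infty$ for all $T$ and $\lim_{t\to\infty}\bE\|x_t\|^2=0$. It is {\bf bounded in probability} if, for every $x_0$,
$$\lim_{r\to\infty}\limsup_{t\to\infty}\bP(\|x_t\|>r)=0.$$
The infima of the rates of these two classes of policies are denoted by $\rms$ and $\rpr$, with $\inf\emptyset=\infty$.
\end{definition}

The energy condition holds for all control laws in~\cite{CC}, and it excludes doubling strategies. Clearly $\rpr\le\rms$. For the eigenvalues $\lambda_i$ of $A$, counted with multiplicity, put
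$$
\alpha:=\max_i\operatorname{Re}\lambda_i,\qquad H:=\sum_i\max\{\operatorname{Re}\lambda_i,0\}.
$$
We call an eigenvalue {\it unstable} if its real part is positive.

\subsection{General systems}

The condition for mean-square stabilizability from continuous measurements~\cite{WW} is that
\begin{equation}\label{eq:WW}
(A+BK)^\top W+W(A+BK)+\sigma^2K^\top B^\top WBK<0\quad\text{for some $K$ and some $W>0$.}
\end{equation}
Two cases are classical~\cite{WW,BMF}. If $m=1$ and $(A,B)$ is stabilizable, then~\eqref{eq:WW} is equivalent to $2H\sigma^2<1$. If $\operatorname{rank}B=n$, it is equivalent to $2\alpha\sigma^2<1$.

\begin{theorem}\label{thm:general}
There is an absolute constant $C_0$ such that the following hold for all $(A,B,\sigma)$:
\begin{enumerate}
\item If~\eqref{eq:WW} fails, then no policy is mean-square stabilizing.
\item If~\eqref{eq:WW} holds, then $\rms=\rpr\le C_0/\sigma^2$.
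\end{enumerate}
\end{theorem}

\subsection{The value of the minimal rate}

\begin{theorem}\label{thm:single}
There are absolute constants $c_1,C_1>0$ with the following property. Let $m=1$, let $(A,B)$ be stabilizable with $H>0$, and suppose that the unstable eigenvalues of $A$ are real. Then, for every $\sigma>0$,
\begin{equation}\label{eq:law}
c_1\Big(\frac{\alpha}{L}+\frac{H}{L^2}\Big)\le\rpr\le C_1\Big(\frac{\alpha}{L}+\frac{H}{L^2}\Big),
\qquad L:=\log\Big(e+\frac1{H\sigma^2}\Big).
\end{equation}
The same bounds hold for $\rms$ if $2H\sigma^2<1$, and $\rms=\infty$ otherwise.
\end{theorem}

Thus, for $1/4\le H\sigma^2<1/2$, the minimal rate is comparable to $H$ in every dimension. In that range, an exact reading of the whole state offsets on average only a bounded amount of logarithmic volume growth, however it is timed. The assumption of real eigenvalues cannot be dropped (Remark~\ref{rem:complex}).

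For the last result, let $Z$ be a standard normal variable and define
\begin{equation}\label{eq:Phi}
\Phi(s):=\max_{\mu>0}\big\{\log(\mu+\sqrt s)-\bE\log|\mu+Z|\big\},\qquad s\ge0 .
\end{equation}
This is the Shannon control capacity, in the sense of~\cite{RS}, of a Gaussian gain with signal-to-noise ratio $s$.

\begin{theorem}\label{thm:full}
Let $\alpha>0$. The equation $\alpha\tau=\Phi(\tau/\sigma^2)$ has a unique positive root $\tau_*$, and $\rpr\ge1/\tau_*$ for every $B$. If $\operatorname{rank}B=n$, then $\rpr=1/\tau_*$. In that case $\rms=1/\tau_*$ if $2\alpha\sigma^2<1$, and $\rms=\infty$ otherwise.
\end{theorem}

\subsection{Comparison with periodic sampling}

By~\cite[Theorem~2]{CC}, stabilizability by linear feedback with period $\tau$ yields matrices $W>0$ and $R>0$ such that
\begin{gather*}
W>e^{A^\top\tau}(W^{-1}+M)^{-1}e^{A\tau},\\
M:=\int_0^\tau e^{As}B\big(R+\sigma^2B^\top e^{A^\top s}We^{As}B\big)^{-1}B^\top e^{A^\top s}ds .
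\end{gather*}
Since $M\le(\tau/\sigma^2)W^{-1}$, this forces $e^{2\alpha\tau}<1+\tau/\sigma^2$. Suppose next that $m=1$ and no eigenvalue has negative real part. Then $\tr(WM)\le\tau/\sigma^2$, and taking determinants gives $e^{2H\tau}<(1+\tau/(n\sigma^2))^n$.

So for these single-input systems, and for fully actuated ones, the periodic rate $1/\tau$ must tend to infinity as $\sigma$ increases to its critical value. In contrast, $\rms$ stays bounded and then jumps to infinity. For fully actuated systems its left limit is $2\alpha/s_*\approx0.80\,\alpha$, where $s_*\approx2.5$ solves $\Phi(s)=s/2$.

We have not optimized the constants in Theorems~\ref{thm:general} and~\ref{thm:single}. For unstable systems outside the two classes above, our theorems give $1/\tau_*\le\rms\le C_0/\sigma^2$ under~\eqref{eq:WW}, and the order of $\rms$ remains open.

\section{Analysis and Proofs}

The proofs are arranged as follows:
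\begin{enumerate}
\item Subsection~\ref{ssec:full} bounds the effect of one sample on one coordinate, and proves Theorem~\ref{thm:full}.
\item Subsection~\ref{ssec:general} proves Theorem~\ref{thm:general}.
\item Subsection~\ref{ssec:upper} proves the upper bound in~\eqref{eq:law}.
\item Subsection~\ref{ssec:extra} proves the extrapolation inequality, and Subsection~\ref{ssec:lower} derives the lower bound in~\eqref{eq:law} from it.
\end{enumerate}
The claims about $\rms$ in Theorems~\ref{thm:single} and~\ref{thm:full} follow from those about $\rpr$ and from Theorem~\ref{thm:general}.

We use the following notation throughout. Put $y_t:=e^{-At}x_t$ and $v(t):=e^{-At}B$, so that $dy_t=v(t)u(t)(dt+\sigma dw_t)$. Let $\cG_k$ be generated by the seed and $x_{t_0},\ldots,x_{t_k}$. Given $\cG_k$, the increments of $y$ over disjoint $\cG_k$-measurable intervals $I\subset[t_k,t_{k+1}]$ are independent and Gaussian. Their means $m_I$ and covariances $\Sigma_I$ satisfy
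\begin{equation}\label{eq:CS}
\Sigma_I=\sigma^2\int_I vuu^\top v^\top dt,\qquad m_Im_I^\top\le\frac{|I|}{\sigma^2}\,\Sigma_I ,
\end{equation}
where the inequality is Cauchy--Schwarz. For a horizon $T$, put $I_k:=[t_k\wedge T,t_{k+1}\wedge T]$, $\tau_k:=|I_k|$, $\Sigma_k:=\Sigma_{I_k}$ and $Y_k:=y_{t_k\wedge T}$. Constants denoted by $C$ may depend on the system unless they are called absolute.

\subsection{Proof of Theorem~\ref{thm:full}}\label{ssec:full}

Write $\chi(\mu):=\bE\log|\mu+Z|$.

\begin{lemma}\label{lem:Phi}
The maximum in~\eqref{eq:Phi} is attained. The function $\Phi$ is increasing and concave, $\Phi(0)>0$, and $\Phi(s)\le C+\frac12\log(1+s)$ with $C$ absolute.
\end{lemma}

\begin{proof}
The function $F:=\chi'$ is the principal value of $\bE(\mu+Z)^{-1}$. It satisfies $F'=1-\mu F$ and $F(0)=0$. Hence $F(\mu)=e^{-\mu^2/2}\int_0^\mu e^{t^2/2}dt$, which is positive for $\mu>0$ and tends to $0$ at infinity. Moreover, $F''=-F-\mu F'$ is negative at every $\mu>0$ where $F'\ge0$. So $F'$ has one positive zero $\mu_0$, decreases on $(0,\mu_0]$, and is negative afterwards.

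The derivative of the expression in~\eqref{eq:Phi} has the sign of $F'/F-\sqrt s$. The maximizer $\mu(s)\in(0,\mu_0]$ therefore solves $F'/F=\sqrt s$, and it decreases in $s$. For $s>0$,
$$
\Phi'(s)=\frac1{2\sqrt s\,(\mu(s)+\sqrt s)}=\frac{F^2}{2F'}\big(\mu(s)\big).
$$
This is positive, decreasing, and at most $1/(2s)$. Finally, $\log\mu-\chi(\mu)$ decreases strictly to $0$ on $[\mu_0,\infty)$, so $\Phi(0)>0$.
\end{proof}

The next lemma adapts the scalar converse of~\cite{RS} to variable step lengths.

\begin{lemma}\label{lem:log}
Let $\ell$ be a $\cG_k$-measurable vector. Then
$$
\log|\ell^\top Y_{k+1}|\ge\max\Big\{\log|\ell^\top Y_k|-\Phi(\tau_k/\sigma^2),\ \tfrac12\log(\ell^\top\Sigma_k\ell)-1\Big\}+\eta_k,
$$
where $\bE[\eta_k\mid\cG_k]=0$ and $\bE[\eta_k^2\mid\cG_k]\le C\mathbf 1_{\{t_k<T\}}$ with $C$ absolute.
\end{lemma}

\begin{proof}
Let $\varsigma^2:=\ell^\top\Sigma_k\ell$. If $\varsigma=0$, then $\ell^\top Y_{k+1}=\ell^\top Y_k$, and we take $\eta_k=0$. Otherwise $\ell^\top Y_{k+1}=\varsigma(\mu+Z)$ with $\mu$ being $\cG_k$-measurable, and~\eqref{eq:CS} gives $|\ell^\top Y_k|\le\varsigma(|\mu|+\sqrt{\tau_k}/\sigma)$. Take $\eta_k:=\log|\mu+Z|-\chi(\mu)$, and use~\eqref{eq:Phi} and $\chi\ge\chi(0)>-1$. The variance of $\log|\mu+Z|$ is continuous in $\mu$ and tends to $0$ as $|\mu|\to\infty$, so it is bounded.
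\end{proof}

By Lemma~\ref{lem:Phi}, the root $\tau_*$ exists and is unique. Let $a+a's$ be the tangent to $\Phi$ at $\tau_*/\sigma^2$. Then $a\ge\Phi(0)>0$ and $\alpha-a'/\sigma^2=a/\tau_*$.

Consider a policy of finite rate that is bounded in probability. Let $\ell\ne0$ be the real or imaginary part of a left eigenvector whose eigenvalue has real part $\alpha$. Then $|\ell^\top y_T|\le Ce^{-\alpha T}\|x_T\|$. Start from $x_0=\ell$ and sum Lemma~\ref{lem:log} over the $k$ with $t_k<T$. The sum of the $\eta_k$ has variance $O(T)$. So for each $\epsilon>0$, with probability tending to one,
$$
(\alpha-\epsilon)T\le\sum_{k:\,t_k<T}\Phi(\tau_k/\sigma^2)\le a\,(N(T)+1)+a'T/\sigma^2 .
$$
Hence $\rpr\ge1/\tau_*$.

Now let $\operatorname{rank}B=n$ and $\tau<\tau_*$. Put $s:=\tau/\sigma^2$ and $\mu:=\mu(s)$. Sample with period $\tau$ and choose
$$
Bu(t)=-\frac{\sqrt s}{\tau(\mu+\sqrt s)}\,e^{A(t-t_k)}x_{t_k}.
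$$
Then $x_{t_{k+1}}=\frac{\mu+Z_k}{\mu+\sqrt s}\,e^{A\tau}x_{t_k}$ with independent standard normal $Z_k$. Since $\alpha\tau<\Phi(s)$, the strong law gives $x_{t_k}\to0$ almost surely. Between samples, $x_t$ is $x_{t_k}$ multiplied by a random matrix from a tight family, so $x_t\to0$ in probability. Hence $\rpr\le1/\tau_*$.\hfill\qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{ssec:general}

\subsubsection{Proof of item 1}

Suppose a policy is mean-square stabilizing. Choose $T$ so that $\bE\|x_T\|^2<1/(2n)$ whenever $x_0$ is a standard basis vector. For each of these $n$ initial states, fix a value of the seed for which this bound and the finiteness of the energy persist. Linear combinations of the resulting inputs give $\bE\|x_T\|^2\le\|x_0\|^2/2$ for every $x_0$, with expected energy at most $C\|x_0\|^2$. Repeating this on consecutive intervals gives a $w$-adapted input with $\bE\int_0^\infty(\|x_t\|^2+\|u\|^2)dt<\infty$. Sun and Yong~\cite{SY} proved that such an input exists for every $x_0$ if and only if some feedback $u=Kx$ is mean-square stabilizing. The latter is~\eqref{eq:WW}.\hfill\qed

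\subsubsection{The bound on $\rpr$ in item 2}

We use the noise itself to imitate an impulsive control. The underlying effect is stabilization by noise, as in~\cite{Mao}.

\begin{lemma}\label{lem:burst}
There is an absolute constant $C_0$ such that, if~\eqref{eq:WW} holds with $\sigma_0$ in place of $\sigma$, then $\rpr\le C_0/\sigma_0^2$ for every $\sigma>0$.
\end{lemma}

\begin{proof}
Choose coordinates with $W=I$, and let $\Pi$ be the orthogonal projection onto the range of $B$. Completing the square in~\eqref{eq:WW} gives $A+A^\top<\sigma_0^{-2}\Pi$.

Put $a:=1/\mu_0$, so that $\bE\log|1+aZ|=-\Phi(0)<0$. For independent standard normal $Z_i$, let $\xi_j:=\prod_{i=1}^{j}(1+aZ_i)$, and let $\nu$ be the first $j$ with $|\xi_j|\le1/2$. The walk $\log|\xi_j|$ has negative drift, so $\bE\nu$ is a finite absolute constant.

Fix a small $\delta>0$. A {\it burst} from a known state $x$ consists of $\nu$ sampling intervals. With $z:=\Pi x$, the $j$th interval has length $\delta_j$ and constant input given by
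$$
\delta_j:=\frac{4^{-j}\delta}{1+\xi_{j-1}^2},\qquad Bu=\frac{a\,\xi_{j-1}}{\sigma\sqrt{\delta_j}}\,z .
$$
The noise added in this interval is $a\xi_{j-1}\omega_j$, where $\omega_j=\delta_j^{-1/2}\int_0^{\delta_j}e^{A(\delta_j-s)}z\,dw_s$ in local time. The controller recovers $\omega_j$ from the samples. It takes $Z_j$ to be $z^\top\omega_j$ divided by its conditional standard deviation. If $z=0$, it draws $Z_j$ from the seed. The conditional $\mathrm L^2$-norm of $\omega_j-Z_jz$ is at most $C\delta_j\|z\|$.

Let $e_j$ be the difference between the state after $j\wedge\nu$ intervals and $x+(\xi_{j\wedge\nu}-1)z$. The choice of $\delta_j$ gives
$$
\|e_j\|_{\mathrm L^2}\le(1+C4^{-j}\delta)\|e_{j-1}\|_{\mathrm L^2}+C2^{-j}\sqrt\delta\,\|x\| .
$$
By Fatou's lemma, $\|e_\nu\|_{\mathrm L^2}\le C\sqrt\delta\|x\|$. The burst lasts less than $\delta$, and we pad it with zero input to length $\delta$. Its final state $x'$ then satisfies
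$$
\bE\|x'\|^2\le\|x\|^2-\tfrac34\|\Pi x\|^2+C\sqrt\delta\,\|x\|^2 .
$$

Divide time into slots of length $\delta$. In each slot, independently, run a burst with probability $2\delta/\sigma_0^2$, and otherwise apply no input. No sample is needed while the input is zero, so the rate is $2\bE\nu/\sigma_0^2$. Over one slot, the expected change of $\|x\|^2$ is at most
$$
\delta\,x^\top\big(A+A^\top-\tfrac32\sigma_0^{-2}\Pi\big)x+C\delta^{3/2}\|x\|^2 ,
$$
which is negative definite for small $\delta$. Thus $\bE\|x_{i\delta}\|^2\to0$. Within a burst, $\int\|Bu\|^2dt\le C\|x\|^2\sum_{j<\nu}\xi_j^2$, and the last sum is finite with a law that does not depend on $x$. Hence $x_t\to0$ in probability.
\end{proof}

\subsubsection{The equality in item 2}

We run a policy that is bounded in probability and repair its rare failures by fast sampling. A similar division into normal and emergency modes appears in quantized control~\cite{KPRS}.

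By~\eqref{eq:WW}, the pair $(A,B)$ is stabilizable. So every $x_0$ is the sum of a controllable vector and a vector whose free motion tends to zero. That motion is known and can be subtracted. We may therefore assume that $(A,B)$ is controllable, and also that $B$ is injective and $W=I$.

Let $\pi$ be a policy that is bounded in probability and has rate less than $\rho$. Fix $\epsilon\in(0,1)$. By Egorov's theorem, there is a Borel set $X$ of positive measure in the unit ball such that, uniformly in $x_0\in X$,
\begin{equation}\label{eq:egorov}
\bE N(T)\le\rho T\ \text{ for large integers $T$},\qquad \bP(\|x_T\|>e^{\epsilon T})\to0\ \text{ along the integers}.
\end{equation}
We use three procedures.

\smallskip\noindent{\it Recovery.}
By~\eqref{eq:WW}, holding $u=Kx_{t_k}$ for a short fixed time multiplies $\bE\|x\|^2$ by at most some $\gamma<1$. Repeat this step until the sampled state has norm at most $1/2$. From a state $x$, more than $j$ steps are needed with probability at most $4\gamma^j\|x\|^2$. So the expected number of samples is at most $C(1+\log^+\|x\|)$. Call $\int\|u\|^2dt+\sup_t\|x_t\|^2$ the {\it cost} of a procedure. The expected cost of recovery is at most $C\|x\|^2$.

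\smallskip\noindent{\it Entry.}
From a state in the unit ball, apply the $m$ basis inputs one after another, each for unit time, and then sample. By controllability the result is a nondegenerate Gaussian vector, so it lies in $X$ with probability bounded away from zero. If it misses $X$, recover and try again. The expected cost and the expected number of samples are bounded independently of $T$.

\smallskip\noindent{\it Truncated run.}
Let $J\ge1$ be an integer, and let $C_2$ be a large constant depending only on the system. From $x_0\in X$, follow $\pi$ up to time $T$. Abort at the first $t_k<T$ for which $k>JT$ or $\|\Sigma_k\|>e^{2C_2JT}$, and in that case apply zero input from $t_k$ on. Take a final sample $\hat x_T$ at time $T$. The energy is at most $e^{CJT}$, so $\bE\|\hat x_T\|^2\le e^{2C_3JT}$ for a constant $C_3$.

We claim that, for fixed $J$ and uniformly on $X$,
\begin{equation}\label{eq:abort}
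\bP(\text{abort})\le\bP(N(T)>JT)+o(1).
\end{equation}
Here $N(T)$ and $x_T$ refer to the untruncated policy. Suppose that $N(T)\le JT$ and that $k$ is the first index with $\|\Sigma_k\|>e^{2C_2JT}$. Apply Lemma~\ref{lem:log} at the indices $k,\ldots,JT$, with $\ell$ a top unit eigenvector of $\Sigma_k$. This gives
$$
\log\|x_T\|\ge C_2JT-CJT+\sum_{j=k}^{JT}\eta_j ,
$$
where $C$ does not depend on $C_2$. The martingale sum has variance $O(JT)$. If $C_2\ge C+2$, it follows that $\|x_T\|\ge e^T$ outside an event of probability $o(1)$. Now~\eqref{eq:abort} follows from~\eqref{eq:egorov}.

We have $\sum_{J\ge1}\bP(N(T)>JT)\le\rho$, and the harmonic series diverges. So some $J$, bounded in terms of $\rho$ and $\epsilon$ only, satisfies $J\,\bP(N(T)>JT)\le\epsilon$. Use the least such $J$. Then
$$
\bE\log^+\|\hat x_T\|\le\epsilon T+C_3JT\,\bP(\|\hat x_T\|>e^{\epsilon T})+1\le(1+C_3)\epsilon T+o(T).
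$$

Define a {\it block} to be an entry, then a truncated run, then a recovery, with $T$ large and fixed. A block takes the unit ball into the ball of radius $1/2$. It lasts at least $T$ and ends almost surely. It has bounded expected cost, and it uses at most $(\rho+C\epsilon)T$ samples in expectation, with $C$ independent of $\epsilon$.

For $x_0\neq0$, concatenate blocks, scaling states and inputs in block $j=0,1,\ldots$ by $2^{-j}\|x_0\|$. The case $x_0=0$ is trivial. The total expected cost is finite. Hence the energy condition holds, $x_t\to0$ almost surely, and $\bE\|x_t\|^2\to0$ by dominated convergence. At most $1+t/T$ blocks start by time $t$, so the rate is at most $\rho+C\epsilon$. Therefore $\rms\le\rpr$.\hfill\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:single}}\label{ssec:upper}

If $L\le4$, apply Lemma~\ref{lem:burst} with $\sigma_0^2=1/(4H)$. If $L>4$, periodic sampling suffices, as we now show.

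The input constructed below decays exponentially in mean square, so we may discard the modes with negative real part. We may also replace $A$ by $A+\epsilon I$, which amounts to multiplying state and input by $e^{\epsilon t}$. For small $\epsilon>0$, the new $A$ has trace at most $2H$, and its eigenvalues have real parts in $(0,2\alpha]$. Choose coordinates in which $\int_0^\infty vv^\top dt=I$. Then $A+A^\top=BB^\top$.

On $[0,\tau)$ use the minimum-energy input $u(t)=-B^\top e^{-A^\top t}x_0$. The mean of the state is $e^{-A^\top t}x_0$, and its squared norm has derivative $-u^2$. Put $k(s):=\|e^{As}B\|^2$ and $g(s):=B^\top e^{As}B$. Then $k(0)=2\tr A$ and $k'=g^2$, so
$$
\bE\|x_\tau\|^2\le\|x_0\|^2-\big(1-\sigma^2k(\tau)\big)\int_0^\tau u^2dt .
$$
By controllability the integral is positive definite in $x_0$. So period $\tau$ is stabilizing whenever $\sigma^2k(\tau)<1$.

The Laplace transform of $g$ is
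$$
\frac{\det(zI+A^\top)}{\det(zI-A)}-1=\prod_i\Big(1+\frac{2\operatorname{Re}\lambda_i}{z-\lambda_i}\Big)-1 .
$$
Expanding the product into convolutions gives
$$
|g(s)|\le e^{2\alpha s}\sum_{j\ge1}\frac{(4H)^js^{j-1}}{j!\,(j-1)!}\le4He^{2\alpha s+4\sqrt{Hs}},
\qquad\text{hence}\qquad k(\tau)\le4He^{4\alpha\tau+12\sqrt{H\tau}} .
$$
For $\tau=10^{-3}\min\{L/\alpha,L^2/H\}$ we get $\sigma^2k(\tau)\le4e^{L/2}/(e^L-e)<1$.\hfill\qed

\begin{remark}\label{rem:complex}
Let $n$ be even and $B=(1,0,\ldots,1,0)^\top$. Let $A-\alpha I$ be block diagonal, generating planar rotations of frequencies $\omega,2\omega,\ldots,n\omega/2$. As $\omega\to\infty$, we have $\int_0^\infty vv^\top dt\to I/(4\alpha)$, so $k(\tau)\to2He^{2\alpha\tau}$. For $H\sigma^2=1/4$ and large $\omega$, it follows that $\rms\le4\alpha=4H/n$. Thus the lower bound in~\eqref{eq:law} fails for general complex spectra.
\end{remark}

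\subsection{Extrapolation of real exponential sums}\label{ssec:extra}

In this subsection $m=1$, the pair $(A,B)$ is controllable, and $A$ has real spectrum. By Rolle's theorem, a nonzero combination of $k$ real exponentials has at most $k-1$ real zeros, counted with multiplicity. Likewise, the values of $v$ at any $n$ distinct points are linearly independent, even if $A$ has repeated eigenvalues.

\begin{lemma}\label{lem:convex}
Let $n\ge2$ and $\lambda_1<\cdots<\lambda_n$, and let $\cE$ be the span of the functions $e^{-\lambda_it}$. Let $R\subset\R$ have $n-2$ elements. Then the members of $\cE$ that vanish on $R$ are the functions $(a+a'U)\psi$ with $a,a'\in\R$, where $\psi$ vanishes exactly on $R$, and $U$ is strictly increasing and convex on $\R$.
\end{lemma}

\begin{proof}
For $\mu=(\mu_1<\cdots<\mu_{n-1})$, let $V_\mu(t):=\det[e^{-\mu_is_j}]$, where $(s_1,\ldots,s_{n-1})=(t,R)$. The zeros of $V_\mu$ are the points of $R$, and they are simple. We first show that $V_\mu/V_{\mu'}$ is positive and strictly increasing if $\mu\le\mu'$ coordinatewise and $\mu\ne\mu'$. Comparisons of this kind are known~\cite{Smith,KT}, and we include a short argument.

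It suffices to raise one coordinate at a time. The ratio $Q:=V_\mu/V_{\mu'}$ is analytic and has no zeros, so it is positive by continuity in $\mu'$. If $Q'(t_0)=0$, then $V_\mu-Q(t_0)V_{\mu'}$ is a nonzero combination of $n$ exponentials with $n$ zeros, which is impossible. So $Q'$ has a constant sign, and by continuity this sign does not depend on $R$. Since $Q$ is symmetric in $s_1,\ldots,s_{n-1}$, all its partial derivatives have this sign. Translating all the $s_j$ by $h$ multiplies $Q$ by $e^{h\sum(\mu_i'-\mu_i)}$, so the sign is positive.

Take $\psi:=V_{(\lambda_2,\ldots,\lambda_n)}$ and $U:=V_{(\lambda_1,\ldots,\lambda_{n-1})}/\psi$. Only convexity remains to be shown. Fix $s\notin R$, and translate so that $s=0$. The determinant of the $n$ exponentials at the points $(0,t,R)$ is a nonzero multiple of $(U(t)-U(0))\psi(t)$. Subtract consecutive rows and use $e^{-\lambda_ir}-e^{-\lambda_{i+1}r}=r\int_{\lambda_i}^{\lambda_{i+1}}e^{-\mu r}d\mu$. This gives
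$$
\frac{U(t)-U(0)}{t}=a\int_{\prod_i(\lambda_i,\lambda_{i+1})}\frac{V_\mu(t)}{\psi(t)}\,d\mu
$$
for a constant $a$, which is positive because the left side is. The right side increases in $t$. So the slopes of chords from any $s\notin R$ increase, and $U$ is convex.
\end{proof}

For $G>0$ write $|y|_G:=(y^\top G^{-1}y)^{1/2}$. Let $\cM(\beta)$ be the set of positive definite matrices of the form
$$
G=\sum_i\omega_i\,v(s_i)v(s_i)^\top,\qquad\omega_i>0,\quad s_i\ge\beta,
$$
with finitely many terms. For such a $G$, put $\hat v:=v/|v|_G$. The next lemma says that, to the left of $\beta$, the curve $\hat v$ can be extrapolated with bounds that depend on neither $G$ nor $A$.

\begin{lemma}\label{lem:extra}
Let $G\in\cM(\beta)$, $1\le q\le n$, and $s<z_1<\cdots<z_q<\beta$. Then $\hat v(s)=\sum_ia_i\hat v(z_i)+r$, where
$$
|a_i|\le\prod_{j\ne i}\frac{z_j-s}{|z_j-z_i|},\qquad|r|_G\le\prod_j\frac{z_j-s}{\beta-z_j},
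$$
and $r=0$ if $q=n$.
\end{lemma}

\begin{proof}
By perturbing $A$ and passing to a limit, we may assume that its eigenvalues are distinct. Then $\cE=\{\ell^\top v:\ell\in\R^n\}$, and we equip it with the norm $\|\phi\|^2:=\sum_i\omega_i\phi(s_i)^2$. In this proof, $s,s',z$ and the elements of $Y$ are points of $(-\infty,\beta)$. Let $\kappa_Y(s)$ be the distance in $|\cdot|_G$ from $v(s)$ to the span of $v(Y)$. By duality,
$$
\kappa_Y(s)=\max\{|\phi(s)|:\ \phi\in\cE,\ \phi|_Y=0,\ \|\phi\|\le1\}.
$$

Suppose that $|Y|\le n-1$ and $s\notin Y$. Then a maximizer $\phi$ changes sign $n-1-|Y|$ times in $(\beta,\infty)$. Indeed, if it had fewer sign changes, some $\tilde\phi\in\cE$ would have simple zeros exactly at those points and at $Y\cup\{s\}$. The product $\phi\tilde\phi$ would have one sign on $[\beta,\infty)$. But optimality makes $\phi$ orthogonal to $\tilde\phi$, and this forces $\|\phi\|=0$, a contradiction.

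For distinct $s,z\notin Y$, define
$$
h_Y(s,z):=\frac{\kappa_{Y\cup\{z\}}(s)}{|z-s|\,\kappa_Y(s)} .
$$
The number $|z-s|\,h_Y(s,z)$ is the sine of the angle between $v(s)$ and $v(z)$ modulo the span of $v(Y)$. Hence $h_Y$ is symmetric. We claim that
\begin{equation}\label{eq:h}
h_Y(s,z)\le\frac1{\beta-z},\qquad\text{and $h_Y(s,z)$ is nondecreasing in $s$.}
\end{equation}
If $|Y|=n-1$, then $h_Y=0$. So assume $|Y|\le n-2$.

For the first claim, take a maximizer $\phi$ for $\kappa_{Y\cup\{z\}}(s)$. It has $n-1$ distinct zeros. By Lemma~\ref{lem:convex}, after rescaling $\psi$, we have $\phi=(U-U(z))\psi$ with $\psi|_Y=0$. Let $\tilde\phi:=\frac{U(z)-U(s)}{z-s}\psi$. Then $|\tilde\phi(s)|=|\phi(s)|/|z-s|$, and convexity gives $|\tilde\phi|\le|\phi|/(\beta-z)$ on $[\beta,\infty)$. Testing $\kappa_Y(s)$ with $(\beta-z)\tilde\phi$ proves the claim.

For the second claim, let $s<s'$. Write a maximizer for $\kappa_{Y\cup\{s\}}(z)$ as $\phi=(U-U(s))\psi$, and let $\tilde\phi:=(U-U(s'))\psi$. Then $|\tilde\phi|\le|\phi|$ on $[\beta,\infty)$, and convexity gives $|\tilde\phi(z)|/|z-s'|\ge|\phi(z)|/|z-s|$. So $h_Y(z,s')\ge h_Y(z,s)$, which proves~\eqref{eq:h}.

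Adding the points of $Y$ one at a time, we conclude that
\begin{equation}\label{eq:ratio}
\frac{\kappa_Y(s)}{|v(s)|_G\,\prod_{z\in Y}|z-s|}\quad\text{is nondecreasing in $s\notin Y$ and at most}\quad\prod_{z\in Y}\frac1{\beta-z}.
\end{equation}
Let $\sum_ia_i\hat v(z_i)$ be the orthogonal projection of $\hat v(s)$ onto the span of the $v(z_i)$. The bound on $r$ is~\eqref{eq:ratio} with $Y=\{z_1,\ldots,z_q\}$. Next take $Y=\{z_j:j\ne i\}$ and project onto the orthogonal complement of $v(Y)$. This gives
$$|a_i|\,\frac{\kappa_Y(z_i)}{|v(z_i)|_G}\le\frac{\kappa_Y(s)}{|v(s)|_G}.$$
The monotonicity in~\eqref{eq:ratio} now gives the bound on $a_i$.
\end{proof}

We use the lemma in the following form. A moderate enlargement of $G$ makes all noise directions from a whole time interval small at once.

\begin{lemma}\label{lem:cell}
Let $G\in\cM(\beta)$ and $d>0$, and let $q\ge1$ be an integer. There are matrices $D,E\ge0$ with the following properties:
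\begin{enumerate}
\item $D$ is a sum of at most $q$ terms $34^{2q}\,\hat v(z)\hat v(z)^\top$ with $z\ge\beta-7d/8$.
\item $\tr\big((G+D)^{-1}E\big)\le16$.
\item $\hat v(s)\hat v(s)^\top\le4^{1-q}E$ for all $s\in[\beta-9d/8,\beta-d]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta':=\beta-7d/8$, $d':=d/8$ and $q':=\min\{q,n\}$. The interval in item~3 is $J:=[\beta'-2d',\beta'-d']$. Form $D$ from the nodes $z_j:=\beta'+jd'/q'$, for $1\le j\le q'$. For $s\in J$, Lemma~\ref{lem:extra} gives $|r|_G\le2^{-q}$ and
$$
\sum_i|a_i|\le\sum_i\frac{(3q')^{q'-1}}{(i-1)!\,(q'-i)!}=\frac{(6q')^{q'-1}}{(q'-1)!}\le17^q .
$$
Let $G':=G+D\in\cM(\beta')$. Since $|\hat v(z_j)|_{G'}\le34^{-q}$, we get $|\hat v(s)|_{G'}\le2^{1-q}$ on $J$. It therefore suffices to find an $E$ that satisfies item~2 and dominates $\tilde v\tilde v^\top$ on $J$, where $\tilde v:=v/|v|_{G'}$.

Cut $J$ into eight equal pieces. For one piece, choose $n$ distinct nodes to its right, within distance $d'/16$ of it. Let $e_1,\ldots,e_n$ be the Gram--Schmidt basis, for $|\cdot|_{G'}$, of the values of $v$ at these nodes. By Lemma~\ref{lem:extra} applied to $G'$, on this piece we have $\tilde v(s)=\sum_jc_je_j$ with $|c_j|\le4^{1-j}$. Cauchy--Schwarz gives
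$$
\tilde v(s)\tilde v(s)^\top\le\tfrac43\sum_j4^{1-j}e_je_j^\top .
$$
The right side, multiplied by $G'^{-1}$, has trace less than $2$. Let $E$ be the sum of these eight matrices.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:single}}\label{ssec:lower}

It suffices to prove that $\rpr\ge cH/L^2$ for an absolute $c>0$. To see this, note that if $H>\alpha L$, then $H/L^2$ is the larger term in~\eqref{eq:law}. If $H\le\alpha L$, then Lemma~\ref{lem:Phi} gives
$$\alpha\tau_*\le C\log\Big(e+\frac1{\alpha\sigma^2}\Big)\le2CL$$
with $C$ absolute, and Theorem~\ref{thm:full} supplies the term $\alpha/L$.

Project the state onto the unstable modes, and keep the notation $x,y,A,B,n$ for this part. The policy may still use the full state, and $\cG_k$ is unchanged. Now $(A,B)$ is controllable, $A$ has real spectrum, and $\tr A=H$. Draw the initial state of the full system from the standard normal law, so that $y_0$ has a bounded density. Fix a policy and a horizon $T$, and set
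$$
\Theta:=e^{400},\qquad q:=\lceil400L\rceil,\qquad\Lambda:=4^{q-1}/\Theta .
$$
Then $\Lambda\ge8q^2e^L$. Since $1/\sigma^2\le He^L$, it follows that
\begin{equation}\label{eq:Lambda}
\frac1{\Lambda\sigma^2}\le\frac H{8q^2}.
\end{equation}
We assign a finite code to each trajectory, bound the probability of ending in a given ball with a given code, and sum over the codes.

\subsubsection{The code of a trajectory}

We go backward in time, producing times $T=\theta_0>\theta_1>\cdots>\theta_M=0$ and triples $(G_j,\beta_j,d_j)$ such that
\begin{equation}\label{eq:inv}
G_j\in\cM(\beta_j),\qquad\theta_j\le\beta_j-d_j .
\end{equation}
Start with $\beta_0:=T+1$, $d_0:=1$ and
$$
G_0:=e^{-AT}\Gamma e^{-A^\top T},\qquad\Gamma:=\sum_{i=1}^nv(i)v(i)^\top>0 .
$$

At step $j$, write $(G,\beta,d)$ for the triple with index $j-1$, and let $t_k$ be the last sampling time strictly before $\theta_{j-1}$. Let $\theta_j$ be the smallest $\theta\ge t_k$ such that $\tr(G^{-1}\Sigma_{[\theta,\theta_{j-1}]})\le\Theta$. Put $S_j:=\Sigma_{[\theta_j,\theta_{j-1}]}$. By continuity,
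\begin{equation}\label{eq:fullstep}
\tr(G_{j-1}^{-1}S_j)=\Theta\quad\text{unless $\theta_j$ is a sampling time.}
\end{equation}
Put $d^{(i)}:=(9/8)^id$, and let $p_j$ be the least $p\ge1$ with $\beta-d^{(p)}\le\theta_j$. The intervals $[\beta-d^{(i+1)},\beta-d^{(i)}]$, for $0\le i<p_j$, cover $[\theta_j,\theta_{j-1}]$. Let $D^{(i)},E^{(i)}$ be given by Lemma~\ref{lem:cell} for $(G,\beta,d^{(i)},q)$, chosen by a fixed rule. Define
$$
G_j:=G+\sum_{i<p_j}D^{(i)},\qquad E_j:=\sum_{i<p_j}E^{(i)},\qquad d_j:=\tfrac18d^{(p_j-1)},\qquad\beta_j:=\beta-7d_j .
$$
Then~\eqref{eq:inv} holds again. Each rank-one term of a $D^{(i)}$ multiplies the determinant by at most $1+34^{2q}\le e^{8q}$. Together with Lemma~\ref{lem:cell}, this gives
\begin{equation}\label{eq:step}
\Lambda S_j\le E_j,\qquad\tr(G_j^{-1}E_j)\le16p_j,\qquad\det G_j\le e^{8q^2p_j}\det G_{j-1}.
\end{equation}
The procedure terminates by~\eqref{eq:fullstep}, because $G_j\ge G_0$ and the input has finite energy on $[0,T]$ along each path.

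The {\it code} of the trajectory consists of the list $(p_1,\ldots,p_M)$ and the set of $j\ge1$ for which $\theta_j$ is a sampling time. Let $N'\le N(T)+1$ be the size of this set, and let $P:=\sum_jp_j$. We have $d_M=8^{-M}(9/8)^{P-M}$, and~\eqref{eq:inv} gives $d_M\le\beta_M\le T+1$. Hence every code that occurs satisfies
\begin{equation}\label{eq:P}
P\le19M+9\log(T+1).
\end{equation}
The code does not record the times $\theta_j$. It does determine all the triples and all the matrices $E_j$.

\subsubsection{The probability of one code}

Fix a code, so that the $G_j$ and $E_j$ are deterministic. Put $g_G(y):=e^{-|y|_G^2/2}$. For a Gaussian vector $\zeta$ with mean $\bar\zeta$ and covariance $S$,
\begin{equation}\label{eq:gauss}
\bE\,g_G(y+\zeta)=\det(I+G^{-1}S)^{-1/2}\,g_{G+S}(y+\bar\zeta).
\end{equation}
If $\bar\zeta\bar\zeta^\top\le sS$, then $-2\ell^\top\bar\zeta-(\Lambda-1)\ell^\top S\ell\le s/(\Lambda-1)$ for all $\ell$. Using $|y|_G^2=\max_\ell(2\ell^\top y-\ell^\top G\ell)$ and $\Lambda\ge2$, we obtain
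\begin{equation}\label{eq:drift}
g_{G+S}(y+\bar\zeta)\le e^{s/\Lambda}\,g_{G+\Lambda S}(y).
\end{equation}

Let $\xi_1,\ldots,\xi_M$ be auxiliary independent centered Gaussian vectors with covariances $E_1,\ldots,E_M$. Define
$$
F_j(y):=\bE\,g_{G_j}(y+\xi_1+\cdots+\xi_j).
$$
If $\Lambda S\le E_j$, then~\eqref{eq:gauss} and~\eqref{eq:step} give
$$
g_{G_{j-1}+\Lambda S}(y)\le g_{G_j+E_j}(y)\le e^{8p_j}\,\bE\,g_{G_j}(y+\xi_j).
$$
Combine this with~\eqref{eq:gauss} and~\eqref{eq:drift}, and average over the shift $\xi_1+\cdots+\xi_{j-1}$. We conclude that, whenever $\bar\zeta\bar\zeta^\top\le sS$ and $\Lambda S\le E_j$,
\begin{equation}\label{eq:onestep}
\bE\,F_{j-1}(y+\zeta)\le\frac{e^{8p_j+s/\Lambda}}{\big(1+\tr(G_{j-1}^{-1}S)\big)^{1/2}}\,F_j(y)\qquad\text{for all $y$.}
\end{equation}

The code was built backward in time, but it can be checked forward in time. Let $M=j_0>\cdots>j_{N'-1}$ be its marked indices, and put $j_{N'}:=0$. For $k<N'$, let $\Omega_k$ be the following event: $t_k<T$, and the backward procedure, started at $t_{k+1}\wedge T$ from the deterministic triple with index $j_{k+1}$, reaches $t_k$ in exactly $j_k-j_{k+1}$ steps with the prescribed values $p_j$. This event and the cut times in $I_k$ depend only on $I_k$ and $u|_{I_k}$. They are therefore $\cG_k$-measurable.

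On $\Omega_k$, given $\cG_k$, the increments of $y$ over the pieces $[\theta_j,\theta_{j-1}]$ of $I_k$ are independent and Gaussian. By~\eqref{eq:CS} and~\eqref{eq:step}, each satisfies the hypotheses of~\eqref{eq:onestep} with $s=(\theta_{j-1}-\theta_j)/\sigma^2$. Using~\eqref{eq:fullstep}, we get on $\Omega_k$
$$
\bE\big[F_{j_{k+1}}(Y_{k+1})\mid\cG_k\big]\le\Theta^{-(j_k-j_{k+1}-1)/2}\exp\Big(\frac{\tau_k}{\Lambda\sigma^2}+8\sum_{j_{k+1}<j\le j_k}p_j\Big)F_{j_k}(Y_k).
$$
A trajectory with the given code lies in every $\Omega_k$ and has $Y_{N'}=y_T$. We iterate the last inequality, noting that $\tau_k$ is $\cG_k$-measurable and $\sum_k\tau_k\le T$. This yields
\begin{equation}\label{eq:onecode}
\bE\big[F_0(y_T)\mathbf 1_{\text{code}}\big]\le e^{-200(M-N')+8P+T/(\Lambda\sigma^2)}\;\bE F_M(y_0).
\end{equation}

Finally, $F_M\le1$, and the integral of $F_M$ is $(2\pi)^{n/2}(\det G_M)^{1/2}$. Since $\det G_0=e^{-2HT}\det\Gamma$ and $y_0$ has a bounded density, \eqref{eq:step} gives
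\begin{equation}\label{eq:init}
\bE F_M(y_0)\le\min\{1,\,Ce^{4q^2P-HT}\}\le Ce^{P-HT/(4q^2)} .
\end{equation}

\subsubsection{Summation over codes}

By~\eqref{eq:P}, we have $e^{9P}\le(T+1)^{90}e^{190M}e^{-P}$. For each $M$ there are at most $2^M$ sets of marked indices, and the sum of $e^{-P}$ over all lists $(p_1,\ldots,p_M)$ is $(e-1)^{-M}\le1$. Also $\sum_{M\ge1}2^Me^{-10M}\le1$.

On the event $\|x_T\|\le r$, the value $F_0(y_T)=g_\Gamma(x_T)$ is bounded below independently of $T$. Sum~\eqref{eq:onecode} over the codes with $N'\le\nu+1$, and use~\eqref{eq:init} and~\eqref{eq:Lambda}. For all $r,\nu>0$ we obtain
\begin{equation}\label{eq:strong}
\bP\big(\|x_T\|\le r,\ N(T)\le\nu\big)\le C_r\,(T+1)^{90}\exp\Big(200\nu-\frac{HT}{8q^2}\Big),
\end{equation}
where $C_r$ depends on neither $T$ nor $\nu$.

Take $\nu=HT/(3200q^2)$. The right side of~\eqref{eq:strong} is then summable over integer $T$. By Fubini's theorem, there is a deterministic initial state for which the probability in~\eqref{eq:strong} tends to $0$ along the integers, for every integer $r$. If the policy is bounded in probability, choose $r$ with $\limsup_T\bP(\|x_T\|>r)\le1/2$. Then $\liminf_T\bP(N(T)>\nu)\ge1/2$ along the integers, so the rate is at least $H/(6400q^2)$. Since $q\le401L$, the proof is complete.\hfill\qed

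\begin{thebibliography}{99}

\bibitem{WW} J. L. Willems and J. C. Willems. ``Feedback stabilizability for stochastic systems with state and control dependent noise''. {\it Automatica} 12 (1976), pp. 277--283.

\bibitem{JCS} E. L. Jenson, X. Chen, and D. J. Scheeres. ``Optimal control of sampled linear systems with control-linear noise''. {\it IEEE Control Systems Letters} 4 (2020).

\bibitem{CC} C. Cheng and X. Chen. ``Feedback stabilization for sampled linear systems with control-linear noise''. arXiv:2609.30438 (2026).

\bibitem{AT} A. Anta and P. Tabuada. ``To sample or not to sample: Self-triggered control for nonlinear systems''. {\it IEEE Transactions on Automatic Control} 55 (2010), pp. 2030--2042.

\bibitem{RS} G. Ranade and A. Sahai. ``Control capacity''. {\it IEEE Transactions on Information Theory} 65 (2019), pp. 235--254. arXiv:1701.04187.

\bibitem{Mao} X. Mao. ``Almost sure exponential stabilization by discrete-time stochastic feedback control''. {\it IEEE Transactions on Automatic Control} 61 (2016), pp. 1619--1624.

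\bibitem{WMLZ} Z. Wen, X. Mao, Y. Liu, and H. Zhou. ``Exact sampling thresholds for a scalar linear system with Brownian feedback based on discrete observations''. arXiv:2612.11448 (2026).

\bibitem{ACR} R. Arya, C.-Y. Chiu, and G. Ranade. ``Stabilizability of vector systems with uniform actuation unpredictability''. arXiv:2105.04652 (2021).

\bibitem{NE} G. N. Nair and R. J. Evans. ``Stabilizability of stochastic linear systems with finite feedback data rates''. {\it SIAM Journal on Control and Optimization} 43 (2004), pp. 413--436.

\bibitem{BMF} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg. ``Feedback stabilization over signal-to-noise ratio constrained channels''. {\it IEEE Transactions on Automatic Control} 52 (2007), pp. 1391--1403.

\bibitem{SY} J. Sun and J. Yong. ``Stochastic linear quadratic optimal control problems in infinite horizon''. {\it Applied Mathematics and Optimization} 78 (2018), pp. 145--183.

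\bibitem{KPRS} V. Kostina, Y. Peres, G. Ranade, and M. Sellke. ``Exact minimum number of bits to stabilize a linear system''. {\it IEEE Transactions on Automatic Control} 67 (2022).

\bibitem{Smith} P. W. Smith. ``An improvement theorem for Descartes systems''. {\it Proceedings of the American Mathematical Society} 70 (1978), pp. 26--30.

\bibitem{KT} A. Khare and T. Tao. ``On the sign patterns of entrywise positivity preservers in fixed dimension''. {\it American Journal of Mathematics} 143 (2021). arXiv:1708.05197.

\end{thebibliography}

\end{document}
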